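# Distributed Optimal Load Frequency Control with Persistent Stochastic Wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the fact that real wind never settles, we study optimal load frequency control under non-vanishing wind fluctuations. We consider lossless nonlinear networks with unknown constant loads and wind turbines based on the Doubly Fed Induction Generator (DFIG). The known theorem for this plant is local, concerns a wind that converges to a constant, and supplies the optimal dispatch to the turbines. For the same plant, we design a distributed controller that uses neither the load nor the wind speed. If the optimal dispatch has a secure power flow and the turbines start in an explicit operating range, it achieves frequency regulation and economic dispatch exponentially fast for every continuous wind path. Since this turbine model does not conserve energy, we also treat one that does. For bounded wind with recurrent lulls and bounded rotor speeds, exact frequency regulation then limits the mean output of each turbine to its *firm power*, the power available at the lowest wind speed. A second controller, started below this limit and near a branch of secure steady states, converges to the cheapest dispatch that respects the limit, without knowing its value. It does so with a probability that tends to one as its adaptation is slowed down.

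## I. INTRODUCTION

A mismatch between generation and demand appears in a power network as a frequency deviation. Removing this deviation is the task of Load Frequency Control (LFC), and doing so at the least cost is called Optimal LFC (OLFC). For constant loads, OLFC is achieved by distributed consensus schemes [2]–[4]. Exponential convergence of such a scheme is proved in [5], and non-quadratic costs are treated at low gain in [6].

Time-varying injections are usually described by deterministic exosystems [3], [7], [8], and for the nonlinear exosystems of [8] only approximate OLFC is obtained. For erratic uncontrolled injections, exact regulation is regarded as unattainable [9, Remark 11]. A wind turbine, however, can be controlled to follow a power reference (see for instance [10]). The work closest to ours is by Silani, Cucuzzella, Scherpen and Yazdanpanah [1], who couple the nonlinear network with DFIG-based turbines driven by a Stochastic Differential Equation (SDE).

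### A. Motivation and Contributions

The main theorem of [1] states that solutions starting near the optimal steady state achieve OLFC in a stochastic sense. It has four limitations:

- The SDE makes the wind converge to a constant almost surely.
- The turbine controller needs the optimal dispatch, which depends on the unknown load. It also contains a factor that is singular at the steady state.
- Bounded rotor speeds and an inequality on the wind parameters are assumed.
- The result is local and gives no rate.

Our contributions are the following.

(i) For the plant of [1], with a secure optimal dispatch and turbines starting in an explicit operating range, we obtain exponential OLFC for every continuous wind path, without using the load, the optimal dispatch or the wind speed (Theorem 1). The controller can be tuned to cover any compact part of the region of attraction that the network would have with conventional generators only. For the wind of [1], no inequality on the SDE parameters is needed, and boundedness of the rotor speeds is proved.

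(ii) For an energy-consistent turbine and bounded wind with recurrent lulls, we design a controller that converges to the cheapest dispatch within the unknown firm powers (Theorem 2). The solutions must start below the firm powers and near a branch of secure steady states through that dispatch. The probability of convergence can be made arbitrarily close to one. Locally, it equals one if the optimal wind powers are strictly below the firm powers.

(iii) Under the same wind, no controller that regulates the frequency with bounded rotor speeds and nonnegative mean wind generation has a lower long-run cost, even if it is centralized and knows the future wind (Theorem 3).

Several ingredients are borrowed. The consensus layer and its storage function come from [2]–[4]. The power loop is a funnel controller [11] with a vanishing funnel [12]. The cubic speed–power curve is the standard maximum power law [13]. Lemma 1(ii) follows the usual argument for slowly varying systems [14, Sec. 9.6], and the decreasing gain is that of stochastic approximation [15].

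### B. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $\mathbb I$ for the identity matrix, and $x_+:=\max\{x,0\}$. The imaginary unit is $\mathrm j$, and $x^*$ is the complex conjugate of $x$. Time averages are denoted by $\langle x\rangle_t:=t^{-1}\int_0^tx(s)\,ds$. The upper density of a subset of $[0,\infty)$ is the upper limit of the time average of its indicator. Differential relations for locally Lipschitz signals hold almost everywhere. The area index is dropped when a single turbine is discussed.

## II. PROBLEM FORMULATION

In this section, we recall the plant of [1], add an energy-consistent version of its turbine, and state the objectives.

### A. Power Network Model

The network is a connected graph with incidence matrix $\mathcal A$. Its set of areas $\mathcal V$ is split into a nonempty set $\mathcal V_c$ with conventional generation and a set $\mathcal V_w$ of $n_w\ge1$ areas with wind generation. The angle differences $\theta\in\operatorname{range}\mathcal A^\top$, frequency deviations $\omega$ and voltages $V$ obey

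$$
\begin{aligned}
\dot\theta&=\mathcal A^\top\omega,\\
\tau_p\dot\omega&=-\psi\omega+P-P_l-\mathcal A\Upsilon(V)\sin\theta,\\
\tau_v\dot V&=-\chi_dE(\theta)V+\bar E_f .
\end{aligned}\tag{1}
$$

Here $P=\operatorname{col}(P_c,P_w)$ is the generation, $P_l$ is the unknown constant load, $\bar E_f$ is constant, and $\tau_p,\tau_v,\psi,\chi_d$ are positive diagonal matrices. The matrix $\Upsilon(V)$ is diagonal, with entry $B_{ij}V_iV_j$ for the line $\{i,j\}$. The symmetric matrix $E(\theta)$ has entries $E_{ii}=\chi_{di}^{-1}-B_{ii}$, $E_{ij}=-B_{ij}\cos\theta_{ij}$ on lines, and zero elsewhere. As in [1], $-B_{ii}>\sum_{j\ne i}|B_{ij}|$, so $E(\theta)$ is positive definite uniformly in $\theta$.

The potential
$$U(\theta,V):=\tfrac12V^\top E(\theta)V-V^\top\chi_d^{-1}\bar E_f$$
satisfies $\partial_\theta U=\Upsilon(V)\sin\theta$ and $\tau_v\dot V=-\chi_d\,\partial_VU$.

### B. Turbine-Governor Model

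Each conventional area has an input $u_{ci}$, constants $\tau_{ci},\xi_i>0$, and dynamics
$$\tau_{ci}\dot P_{ci}=-P_{ci}-\xi_i^{-1}\omega_i+u_{ci}.\tag{2}$$

### C. DFIG-Based Wind Turbine Models

Let $\iota_s=\iota_{ds}+\mathrm j\iota_{qs}$ and $\iota_r=\iota_{dr}+\mathrm j\iota_{qr}$ be the stator and rotor currents, $f$ the rotor speed, and $u_w=V_{dr}+\mathrm jV_{qr}$ the rotor voltage, which is the input. In complex form, the DFIG equations of [1] are

$$
\begin{aligned}
\tfrac K{f_b}\dot\iota_s&=-\big(R_sX_r+\mathrm j(K+X_m^2f)\big)\iota_s+X_m(R_r-\mathrm jX_rf)\iota_r+X_rV_t-X_mu_w,\\
\tfrac K{f_b}\dot\iota_r&=X_m(R_s+\mathrm jX_sf)\iota_s-\big(R_rX_s+\mathrm j(K-X_sX_rf)\big)\iota_r-X_mV_t+X_su_w,\\
2H\dot f&=T_m-T_e,\qquad T_e=X_m\operatorname{Im}(\iota_s^*\iota_r).
\end{aligned}\tag{3}
$$

The resistances $R_s,R_r$, reactances $X_s,X_r,X_m$, base speed $f_b$, inertia $H$, terminal voltage $V_t$ and $K=X_sX_r-X_m^2$ are positive constants.

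By the second equation, $u_w$ can give $\dot\iota_r$ any value, so we specify controllers through $\dot\iota_r$. Set $X_u:=X_m/X_s$, $a:=R_s/X_s$, $b:=R_sX_u$ and $\zeta:=a+\mathrm j$. For the stator flux $\Phi:=X_s\iota_s+X_m\iota_r$, system (3) gives
$$\dot\Phi=f_b(V_t-\zeta\Phi+b\iota_r),\qquad T_e=X_u\operatorname{Im}(\Phi^*\iota_r).\tag{4}$$

It remains to specify the wind torque $T_m$ and the output $P_w$. Let $w$ be the wind speed. **Model A** is that of [1]: for a constant $\kappa>0$,
$$T_m=\kappa w^2,\qquad P_w=-X_u\iota_{qr}f.\tag{5}$$

**Remark 1 (Energy balance).** For small $R_s$, the steady-state flux in (4) is close to $-\mathrm jV_t$, so $T_e\approx X_uV_t\iota_{dr}$. In Model A, torque and output are thus set by different currents, and the output is not limited by the power drawn from the wind. Theorem 1 uses this freedom. The next model removes it.

**Model B** has a scaled power coefficient $C$ that depends on the tip-speed ratio $f/w$, and its output is the converted shaft power. For $f>0$,
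$$T_m=w^3C(f/w)/f,\qquad P_w=fT_e,\tag{6}$$
and therefore
$$\tfrac{d}{dt}(Hf^2)=w^3C(f/w)-P_w.\tag{7}$$

**Assumption 1 (Power coefficient).** The function $C:(0,\infty)\to\mathbb R$ is locally Lipschitz and has maximum $C_o=C(\lambda_o)>0$. With $k:=C_o/\lambda_o^3$, it satisfies $C(\lambda)\ge k\lambda^3$ for $\lambda\le\lambda_o$. There is $\lambda_m$ such that $C(\lambda)\le0$ for $\lambda\ge\lambda_m$.

The lower bound is the usual condition under which the law $P_w=kf^3$ does not stall the rotor [13].

### D. Wind Model

The wind speeds are stochastic processes with continuous paths and arbitrary mutual dependence. They enter (3) only through $T_m$, so we can argue path by path. In [1], $w=v+\tilde v$ with $v$ constant and
$$d\tilde v=-\mu_w\tilde v\,dt+\sigma_w\tilde v\,d\beta,\qquad \mu_w,\sigma_w>0,\tag{8}$$
where $\beta$ is a Brownian motion. Then $\tilde v(t)=\tilde v(0)\exp\big(\sigma_w\beta(t)-(\mu_w+\sigma_w^2/2)t\big)\to0$ almost surely.

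The following two assumptions are used only for Model B.

**Assumption 2 (Wind range).** There are constants such that $0<\underline w_i\le w_i(t)\le\overline w_i$ for all $t\ge0$ and $i\in\mathcal V_w$.

**Definition 1 (Firm power and lulls).** The firm power of turbine $i$ is $c_i:=C_{oi}\underline w_i^3$. An $(\eta,\Lambda)$-lull is a closed interval of length $\Lambda$ on which $w_i\le\underline w_i+\eta$.

**Assumption 3 (Recurrent lulls).** For each $i\in\mathcal V_w$ and all $\eta,\Lambda>0$, the upper density of
$$\mathcal N_D:=\{t\ge0:[t,t+D]\text{ contains no }(\eta,\Lambda)\text{-lull}\}$$
tends to zero as $D\to\infty$.

**Remark 2 (Ergodic wind).** Assumption 3 holds almost surely for stationary ergodic wind in which every $(\eta,\Lambda)$-lull has positive probability. By Birkhoff's theorem, the density of $\mathcal N_D$ is the probability that $[0,D]$ contains no lull, and this tends to zero by ergodicity. Countably many $(\eta,\Lambda,D)$ suffice.

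Fix $(\eta,\Lambda)$. Let $s(t)$ be the starting time of the last lull contained in $[0,t]$, with $s(t)=0$ if there is none. Since $(s(t),t-D]\subset\mathcal N_D$ for every $D$, Assumption 3 implies
$$t-s(t)=o(t)\quad\text{as }t\to\infty.\tag{9}$$

### E. Control Objectives

Up to a constant, the generation costs minus the wind utilities of [1] have the form $J(P)=\sum_{i\in\mathcal V}(\frac12q_iP_i^2+z_iP_i)$, with $q_i>0$ and $z_i\in\mathbb R$. Let $P^{\rm opt}$ solve
$$\min J(P)\quad\text{s.t.}\quad\mathbf 1^\top P=\mathbf 1^\top P_l.\tag{10}$$
For Model B, let $P^\star$ solve (10) with the additional constraints $0\le P_{wi}\le c_i$. If $P^{\rm opt}$ satisfies them, then $P^\star=P^{\rm opt}$.

**Objective 1 (Load frequency control).** $\lim_{t\to\infty}\omega(t)=0$.

**Objective 2 (Economic dispatch).** $\lim_{t\to\infty}P(t)=P^{\rm opt}$ for Model A, and $\lim_{t\to\infty}P(t)=P^\star$ for Model B.

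Theorem 3 will show that the upper constraints are forced by Objective 1.

**Definition 2 (Secure dispatch).** A dispatch $\bar P$ is secure if (1) with $P=\bar P$ has a steady state $(\bar\theta,\bar\omega=0,\bar V)$ at which $\nabla^2U$ is positive definite on $\operatorname{range}\mathcal A^\top\times\mathbb R^{\mathcal V}$. Such a steady state is also called secure.

Security of $P^{\rm opt}$ is the property for which [1] uses its Assumptions 1 and 2 (see also [3]).

## III. OPTIMAL LOAD FREQUENCY CONTROL

In this section, we establish a tracking property of the network and design the turbine controllers. We then analyze the closed loop and prove the lower bound on the cost.

### A. Tracking Property of the Power Network

Let $\mathcal V_g:=\mathcal V$ for Model A and $\mathcal V_g:=\mathcal V_c$ for Model B. Every area has a controller state $\delta_i$ and communicates the price $\nu_i:=q_i\delta_i+z_i$ over a connected undirected graph with Laplacian $L^{\rm com}$. Following [2], [4], consider

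$$
\begin{aligned}
\tau_{ci}\dot p_i&=-p_i-\xi_i^{-1}\omega_i+\delta_i,&&i\in\mathcal V_g,\\
\tau_{\delta i}\dot\delta_i&=-\delta_i+p_i-\xi_i^{-1}q_i(L^{\rm com}\nu)_i,&&i\in\mathcal V_g,\\
\tau_{\delta i}\dot\delta_i&=-\xi_i^{-1}q_i(L^{\rm com}\nu)_i,&&i\notin\mathcal V_g,
\end{aligned}\tag{11}
$$

where all constants are positive. In a conventional area, $p_i=P_{ci}$ and $u_{ci}=\delta_i$. In Model A, a wind area simulates a governor, whose output $p_i$ is its set-point. In Model B, a wind area only relays prices in (11).

Let $y:=\operatorname{col}(\theta,V,\omega,(p_i)_{i\in\mathcal V_g},\delta)$. For $i\in\mathcal V_w$, let $d_i:=P_{wi}-p_i$ in Model A and $d_i:=P_{wi}$ in Model B. Then (1), (11) read
$$\dot y=F(y)+B_d\,d,\tag{12}$$
with $F$ smooth and $B_d$ constant.

At any steady state of (12) we have $\omega=\omega_0\mathbf 1$. Moreover, $(L^{\rm com}\nu)_i$ equals $-\omega_0/q_i$ on $\mathcal V_g$ and zero elsewhere. Summing over $i$ gives $\omega_0=0$. Hence $p_i=\delta_i$ on $\mathcal V_g$ and $\nu=\bar\nu(d)\mathbf 1$, where the power balance yields
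$$\bar\nu(d)=\frac{\mathbf 1^\top P_l-\mathbf 1^\top d+\sum_{i\in\mathcal V_g}z_i/q_i}{\sum_{i\in\mathcal V_g}1/q_i}.\tag{13}$$
The resulting dispatch is $P^{\rm opt}$ for $d=0$ in Model A, and $P^\star$ for $d=P_w^\star$ in Model B.

**Lemma 1 (Tracking of secure steady states).**

(i) Every secure steady state of (12) has a Hurwitz Jacobian and lies on a smooth local branch $d\mapsto\bar y(d)$ of secure steady states.

(ii) Let $\bar y$ be a continuous branch of secure steady states over a compact set $\mathcal D$. There exist $r_0,M_0,\gamma_0>0$ with the following property. Let $\pi:[0,t_1)\to\mathcal D$ be locally Lipschitz, and set $\tilde y:=y-\bar y(\pi)$ and $m:=|\dot\pi|+|d-\pi|$. If $|\tilde y(0)|\le r_0$ and $m\le r_0$, then on $[0,t_1)$
$$|\tilde y(t)|\le M_0\Big(\mathrm e^{-\gamma_0t}|\tilde y(0)|+\int_0^t\mathrm e^{-\gamma_0(t-s)}m(s)\,ds\Big).\tag{14}$$

*Proof.* (i) Mark the variables of the linearized system by tildes, and let $\operatorname{col}(\tilde U_\theta,\tilde U_V):=\nabla^2U\operatorname{col}(\tilde\theta,\tilde V)$. By security, the quadratic form
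$$S=\tfrac12\Big(\tilde\theta^\top\tilde U_\theta+\tilde V^\top\tilde U_V+\tilde\omega^\top\tau_p\tilde\omega+\sum_{\mathcal V_g}\xi_i\tau_{ci}\tilde p_i^2+\sum_{\mathcal V}\xi_i\tau_{\delta i}\tilde\delta_i^2\Big)$$
is positive definite. Along the linearized system,
$$\dot S=-\tilde U_V^\top\tau_v^{-1}\chi_d\tilde U_V-\tilde\omega^\top\psi\tilde\omega-\sum_{\mathcal V_g}\xi_i(\tilde p_i-\tilde\delta_i)^2-\tilde\nu^\top L^{\rm com}\tilde\nu.$$

Suppose $\dot S\equiv0$ along a solution. Then $\tilde U_V=0$, $\tilde\omega=0$, $\tilde p_i=\tilde\delta_i$ on $\mathcal V_g$, and all $q_i\tilde\delta_i$ coincide. Summing the swing equations gives $\sum_{\mathcal V_g}\tilde p_i=0$, so $\tilde\delta=0$ and $\tilde p=0$. The swing equations now give $\mathcal A\tilde U_\theta=0$, hence $\tilde\theta^\top\tilde U_\theta=0$ and $S=0$. By LaSalle's principle, the Jacobian is Hurwitz. The implicit function theorem gives the branch, and security persists by continuity.

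(ii) By (i), $\bar y$ is Lipschitz on $\mathcal D$. So is the positive definite solution $X(\pi)$ of $F'(\bar y(\pi))^\top X+XF'(\bar y(\pi))=-\mathbb I$. Uniformly for $\pi\in\mathcal D$ and $|\tilde y|\le1$,
$$\dot{\tilde y}=F'(\bar y(\pi))\tilde y+O(|\tilde y|^2+m).$$
Thus $S_1:=\tilde y^\top X(\pi)\tilde y$ satisfies $\dot S_1\le-|\tilde y|^2+O(|\tilde y|^3+m|\tilde y|)$. In a fixed small ball, this gives $\frac d{dt}\sqrt{S_1}\le-\gamma_0\sqrt{S_1}+O(m)$ for some $\gamma_0>0$. Integration yields (14) while $\tilde y$ is in the ball. For small $r_0$, (14) prevents it from leaving. ∎

### B. Control of the DFIG-Based Wind Turbine

Both controllers keep a power error $e$ inside the funnel $|e|<h(t)$. Let
$$h(t):=h_0\mathrm e^{-t},\quad 0<h_0\le1,\qquad\Gamma(x):=\frac{x}{1-x^2},\quad|x|<1.$$
We use the following standard fact [11], [12].

**Lemma 2 (Funnel estimate).** Suppose that $|e|<h$ and $\dot e=-\Gamma(e/h)+\varsigma$ on $[0,t_1)$, where $t_1\le\infty$ and $\varsigma$ is bounded. Then $\Gamma(e/h)$ is bounded on $[0,t_1)$.

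*Proof.* The ratio $x=e/h$ satisfies $h\dot x=-\Gamma(x)+\varsigma+hx$. Hence $|x|$ decreases whenever $|\Gamma(x)|>\sup|\varsigma|+h_0$. ∎

For **Model A**, let $e:=P_w-p$ and
$$\dot\iota_{qr}=\frac{\Gamma(e/h)}{X_uf},\qquad\dot\iota_{dr}=\alpha\big(g(f)-\iota_{dr}\big).\tag{15}$$
Here $\alpha>0$, and $g$ is smooth and nondecreasing, with $g=-I_-<0$ for $f\le f_1$ and $g=I_+>0$ for $f\ge f_2>f_1$.

The tuning depends on a power bound $\bar P>0$, a torque level $\bar T>0$ and a speed floor $f_->0$. Define

$$
\begin{gathered}
\mathcal T(x):=\frac{X_ux(V_t+bx)}{1+a^2},\qquad I:=I_-+I_+,\qquad I_1:=\frac{\bar P}{X_uf_-}+\frac{\alpha I}{f_b},\\
T_0:=X_uI_1(aV_t+X_mI_1),\qquad\Theta:=X_uI\Big(\frac{V_t+2bI}{\alpha}+\frac{2X_mI_1+bI}{f_b}\Big),
\end{gathered}
$$

and require
$$\mathcal T(-I_-)\le-T_0,\qquad\mathcal T(I_+)\ge\bar T+T_0,\qquad2H(f_1-f_-)>\Theta.\tag{16}$$

These conditions can be met for any machine and any $\bar P,\bar T$. First take $I_-<V_t/b$ and $I_+$ with $\mathcal T(I_+)>\bar T$. Then make $T_0$ small by taking $\alpha$ small and $f_-$ large, and finally choose $f_1$. Unfavorable data may force a high speed $f_1$; Section IV gives values for the machine of [1].

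With $\Delta:=\Phi-(V_t+b\iota_{dr})/\zeta$, the initial operating range is
$$f(0)\ge f_1,\quad\iota_{dr}(0)\in[-I_-,I_+],\quad|\Delta(0)|\le X_mI_1,\quad|e(0)|<h_0.\tag{17}$$
The last condition holds if the controller is initialized with $p(0)=P_w(0)$.

**Proposition 1 (Internal bounds for Model A).** Let (16), (17) hold, and let a solution of (3), (5), (15) satisfy $|P_w|\le\bar P$ on $[0,t_1)$. Then on this interval $f>f_-$, the currents are bounded independently of the wind, and
$$2Hf(t)\le2H\max\{f(0),f_2\}+\Theta+\max_{0\le s\le t}\int_s^t(T_m-\bar T).\tag{18}$$

*Proof.* By (15), $\iota_{dr}\in[-I_-,I_+]$ and $|\dot\iota_{dr}|\le\alpha I$. We work up to the first time, if any, at which $f=f_-$. Until then, $|\iota_{qr}|+|\dot\iota_{dr}|/f_b\le I_1$. From (4),
$$\dot\Delta=-f_b\zeta\Delta+\mathrm jf_bb\,\iota_{qr}-b\,\dot\iota_{dr}/\zeta.\tag{19}$$
Since $|\zeta|\ge1$, we have $\frac d{dt}|\Delta|\le f_b(-a|\Delta|+bI_1)$. As $b/a=X_m$, the bound $|\Delta|\le X_mI_1$ is preserved. The flux and the currents are therefore bounded.

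Next, (4) gives
$$\frac{T_e}{X_u}=\frac{(V_t+b\iota_{dr})(\iota_{dr}+a\iota_{qr})}{1+a^2}+\iota_{qr}\operatorname{Re}\Delta-\iota_{dr}\operatorname{Im}\Delta.$$
Solve (19) for $\Delta$ and substitute in the last term. The terms in $\iota_{dr}\iota_{qr}$ cancel, and the product rule yields $T_e=\mathcal T(\iota_{dr})+T_r+\dot\Xi$, where

$$
\begin{aligned}
T_r&:=X_u\Big(\frac{aV_t\iota_{qr}}{1+a^2}+\iota_{qr}\operatorname{Re}\Delta-\frac{\dot\iota_{dr}}{f_b}\operatorname{Im}\frac\Delta\zeta\Big),\\
\Xi&:=\frac{X_u}{f_b}\operatorname{Im}\Big(\frac{\iota_{dr}\Delta}{\zeta}+\frac{b\,\iota_{dr}^2}{2\zeta^2}\Big).
\end{aligned}
$$

The bounds above give $|T_r|\le T_0$ and $2|\Xi|\le X_uI(2X_mI_1+bI)/f_b$. Also, $|\mathcal T'|\le X_u(V_t+2bI)$ on $[-I_-,I_+]$. If $g(f)$ equals a constant $\bar g$ on $[s,t]$, then $\int_s^t|\iota_{dr}-\bar g|\le I/\alpha$, and so
$$\Big|\int_s^t\big(T_e-\mathcal T(\bar g)\big)\Big|\le T_0(t-s)+\Theta.\tag{20}$$

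Suppose that $f$ first reaches $f_-$ at time $t$, and let $s$ be the last earlier time with $f(s)=f_1$. Using $T_m\ge0$, the first inequality in (16), and (20) with $\bar g=-I_-$, we get $2H(f_--f_1)\ge-\Theta$. This contradicts (16), so $f>f_-$ throughout.

Finally, if $f(t)>f_2$, let $s$ be the last earlier time with $f(s)=f_2$, or $s=0$ if there is none. Then (20) with $\bar g=I_+$ and (16) give (18). ∎

For **Model B**, the set-point must also adapt to the available power. Let $\varepsilon(t):=1/(t+t_0)$ with $t_0\ge1$, and define
$$\hat p:=\min\{p_+,kf^3\},\qquad e:=P_w-\hat p+h,\qquad\Sigma:=\Phi^*\iota_r.$$
With a constant $\Sigma_0>0$, the controller is

$$
\begin{aligned}
\dot p&=\hat p-p+\varepsilon(t)(\delta-p),\\
\dot\Sigma&=\Sigma_0-\operatorname{Re}\Sigma-\mathrm j\,\frac{\Gamma(e/h)}{X_uf}.
\end{aligned}\tag{21}
$$

The second equation is realized by $\dot\iota_r=(\dot\Sigma-\dot\Phi^*\iota_r)/\Phi^*$, with $\dot\Phi$ given by (4). The controller is defined where $f>0$, $\Phi\ne0$ and $|e|<h$. The last condition means $\hat p-2h<P_w<\hat p$.

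The set-point $p$ thus follows the price slowly, and is pulled down quickly when the rotor becomes too slow to support it. Neither $\underline w$ nor $c$ appears in (21). We consider initial states with
$$\operatorname{Re}\Sigma(0)>0,\quad f(0)\ge\lambda_o\underline w,\quad0\le P_w(0)<c,\quad p(0)=P_w(0)+h_0.\tag{22}$$
Since $kf(0)^3\ge c>P_w(0)$, these states satisfy $|e(0)|<h_0$.

**Proposition 2 (Internal bounds for Model B).** Let Assumptions 1, 2 and (22) hold. Let a solution of (3), (6), (21) satisfy $|\delta|\le M$ on $[0,t_1)$, where $M\ge c+1$. Then the following hold on this interval.

(i) $|p|\le M$ and $kf^3\ge c$. The signals $f$, $\iota_s$, $\iota_r$, $1/|\Phi|$, $\Gamma(e/h)$ and $u_w$ are bounded.

(ii) The set-point satisfies
$$(-p(t))_+\le2M\int_0^t\mathrm e^{-(t-s)}\varepsilon(s)\,ds.\tag{23}$$

(iii) For each $\rho>0$ there is a pair $(\eta,\Lambda)$, independent of $t_0$, $h_0$ and the wind path, whose last-lull time $s(t)$ satisfies
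$$(p(t)-c)_+\le\rho+2h(s(t))+2M\,\frac{1+t-s(t)}{s(t)+t_0}.\tag{24}$$

*Proof.* (i) By (21), $|p|$ decreases when $|p|>M$, so $|p|\le M$.

If $f\le\lambda_o\underline w$, then $f/w\le\lambda_o$, and Assumption 1 gives $w^3C(f/w)\ge kf^3\ge\hat p>P_w$. By (7), $f$ then increases. Hence $f\ge\lambda_o\underline w$, that is, $kf^3\ge c$. If $f\ge\lambda_m\overline w$, then $\frac d{dt}(Hf^2)\le2h$. Therefore
$$Hf^2\le\mathcal H:=H\max\{f(0),\lambda_m\overline w\}^2+2.$$

By (21), $\operatorname{Re}\Sigma$ stays between the positive numbers $\operatorname{Re}\Sigma(0)$ and $\Sigma_0$. By (4),
$$\tfrac d{dt}|\Phi|^2=2f_b\big(V_t\operatorname{Re}\Phi-a|\Phi|^2+b\operatorname{Re}\Sigma\big).$$
This is positive for small $|\Phi|$ and negative for large $|\Phi|$, so $|\Phi|$ and $1/|\Phi|$ are bounded. Since $\operatorname{Im}\Sigma=P_w/(X_uf)$ is bounded, so are the currents. Finally,
$$\dot e=-\Gamma(e/h)+P_w\dot f/f-\dot{\hat p}-h,$$
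and the last three terms are bounded. Lemma 2 bounds $\Gamma(e/h)$, and hence $u_w$.

(ii) For $p<0$ we have $\hat p=0$, so $\frac d{dt}(-p)\le-(-p)+2M\varepsilon$. Since $p(0)>0$, (23) follows.

(iii) Choose $(\eta,\Lambda)$ such that
$$C_o(\underline w+\eta)^3+(\mathcal H+2M)/\Lambda\le c+\rho.$$
On a lull $[s,s+\Lambda]$, equations (7) and (21) give
$$\tfrac d{dt}(Hf^2+p)\le C_o(\underline w+\eta)^3-p+2h(s)+2M\varepsilon(s).$$
The quantity $Hf^2+p$ lies in $[-M,\mathcal H+M]$. Integrating over the lull, we find a time in it at which $p\le c+\rho+2h(s)+2M\varepsilon(s)$. If no lull has occurred, the same inequality holds at time $s=0$ by (22). Whenever $p>c$ we have $\hat p\le p$, so afterwards $(p-c)_+$ grows at a rate of at most $2M\varepsilon(s)$. This proves (24). ∎

### C. Closed-Loop Analysis

We begin with the plant of [1]. If $P^{\rm opt}$ is secure, let $\bar y$ be a corresponding secure steady state of (12) with $d=0$, and let $\mathcal B$ be its region of attraction. This is the region of attraction of the network in which every wind turbine is replaced by a turbine-governor.

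**Theorem 1 (OLFC under arbitrary wind).** Consider (1)–(3) with Model A and the controller (11), (15). Let $P^{\rm opt}$ be secure and $\mathcal K\subset\mathcal B$ be compact. There exist $h^\star,\bar P,M,\gamma>0$, depending only on (12) and $\mathcal K$, with the following property.

Let $h_0\le h^\star$ and $y(0)\in\mathcal K$, and let every turbine satisfy (16), (17). Then, for every continuous wind path, the solution is unique, exists for all $t\ge0$, and satisfies
$$|\omega(t)|+|P(t)-P^{\rm opt}|\le M\mathrm e^{-\gamma t}.\tag{25}$$
The bounds of Proposition 1 hold for all $t\ge0$. If $\limsup_{t\to\infty}\kappa w(t)^2<\bar T$ for a turbine, its speed and rotor voltage are bounded. For the wind (8), this holds almost surely for all $\mu_w,\sigma_w>0$ and all $\tilde v(0)$, provided $\bar T>\kappa v^2$.

*Proof.* First treat $d$ in (12) as an external input, and apply Lemma 1 with $\mathcal D=\{0\}$. Attraction is uniform on compact subsets of $\mathcal B$. Hence there is a time $t_{\mathcal K}$ at which all solutions from $\mathcal K$ with $d=0$ are within $r_0/2$ of $\bar y$.

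By Grönwall's inequality, there is $h^\star\le\min\{1,r_0/\sqrt{n_w}\}$ such that inputs with $|d_i|\le h^\star$ move these solutions by at most $r_0/2$ on $[0,t_{\mathcal K}]$. Applying (14) from time $t_{\mathcal K}$, we find that every input with $|d_i(t)|\le h^\star\mathrm e^{-t}$ gives
$$|y(t)-\bar y|\le M'\mathrm e^{-\gamma t},\qquad\gamma:=\tfrac12\min\{\gamma_0,1\},$$
with $M'$ independent of the input. This implies (25) for a suitable $M$. Set $\bar P:=|P^{\rm opt}|+M$.

Now fix a wind path. On the open set where all $f_i>0$ and $|e_i|<h(t)$, the closed-loop vector field is continuous in time and locally Lipschitz in the state. Let $[0,t_1)$ be the maximal interval of existence. On it $d=e$, so the estimates above hold and $|P_{wi}|\le\bar P$. Proposition 1 therefore applies. Moreover,
$$\dot e_i=-\Gamma(e_i/h)+P_{wi}\dot f_i/f_i-\dot p_i.$$

Suppose $t_1<\infty$. Then $T_{mi}$, $f_i$ and the last two terms are bounded on $[0,t_1)$. By Lemma 2, $|e_i|/h$ stays away from one. The solution thus remains in a compact subset of the domain, which contradicts maximality. Hence $t_1=\infty$.

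If $\limsup T_{mi}<\bar T$, then $T_{mi}$ is bounded, and (18) bounds $f_i$. Lemma 2 applies on $[0,\infty)$, so $u_{wi}$ is bounded. For (8), $T_{mi}\to\kappa v^2$ almost surely. ∎

**Remark 3 (Gain of the power loop).** The gain $1/h$ grows without bound, so the analysis relies on exact measurements. If $\dot f$ is measured, the first equation of (15) can be replaced by $X_uf\,\dot\iota_{qr}=e+P_w\dot f/f-\dot p$, which gives $\dot e=-e$. Theorem 1 then holds, by the same proof, with a smooth time-invariant controller.

We turn to Model B. Let $P^\star$ be secure, and define
$$W(\pi):=\tfrac12\sum_{i\in\mathcal V_w}q_i(\pi_i-P^\star_{wi})^2,\qquad\mathcal D_\ell:=\Big\{\pi\in\prod_{i\in\mathcal V_w}[0,c_i]:W(\pi)\le\ell\Big\}.$$
Fix any $\ell>0$ such that (12) has a continuous branch $\bar y$ of secure steady states over $\mathcal D_\ell$. By Lemma 1(i), every small $\ell$ qualifies. If the branch covers the whole box, every $\ell$ qualifies, and the turbines may start from zero output.

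**Theorem 2 (OLFC with unknown firm power).** Consider (1)–(3) with Model B and the controller (11), (21). Let Assumptions 1 and 2 hold, let $P^\star$ be secure, and let $\ell$ be as above. There exists $r>0$ such that the following hold for every $h_0\le r$ and every initial state satisfying (22) and
$$W(P_w(0))\le\ell/2,\qquad|y(0)-\bar y(P_w(0))|\le r.$$

(a) For each wind path satisfying Assumption 3 there is $t^\star<\infty$ such that, for all $t_0\ge t^\star$, the solution exists on $[0,\infty)$, all states and inputs are bounded, $\omega(t)\to0$ and $P(t)\to P^\star$. In particular, if Assumption 3 holds almost surely, the probability of achieving Objectives 1 and 2 tends to one as $t_0\to\infty$.

(b) If $2\ell\le q_i(c_i-P_{wi}^\star)^2$ for all $i\in\mathcal V_w$, then Assumption 3 is not needed, and a single $t^\star$ serves all wind paths.

*Proof.* Let $p=(p_i)_{i\in\mathcal V_w}$, and let $\pi_i$ be the projection of $p_i$ onto $[0,c_i]$, so that $W(\pi)\le W(p)$. Put $\tilde y:=y-\bar y(\pi)$ and $M:=1+\max_{\mathcal D_\ell}|\bar y|+\max_ic_i$. The constants $M_1,M_2,M_3$ below are independent of $r$, $h_0$, $t_0$, the initial state and the wind path.

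For small $r$, we have $W(p(0))\le3\ell/4$ and $|\tilde y(0)|\le M_1r<1$. Let $[0,t_1)$ be the maximal interval on which the solution exists with $W(p)<\ell$ and $|\tilde y|<1$. On it $|\delta_i|\le M$, so Proposition 2 applies.

*Step 1: the input of the network.* Since $k_if_i^3\ge c_i$, we have $\hat p_i=p_i$ when $0<p_i<c_i$. At almost every other time, $\dot\pi_i=0$. Also, $|\hat p_i-\pi_i|\le|p_i-\pi_i|$. Hence
$$|\dot\pi_i|\le2M\varepsilon,\qquad|P_{wi}-\pi_i|\le2h+|p_i-\pi_i|.\tag{26}$$

*Step 2: descent of $W$.* Let $G_i(\pi):=q_i\pi_i+z_i-\bar\nu(\pi)$. This is the gradient of the cost obtained from (10) by fixing $P_w=\pi$ and minimizing over $P_c$. Since $P_w^\star$ minimizes this cost on the box, $(\pi-P_w^\star)^\top G(P_w^\star)\ge0$. By (13),
$$(\pi-P_w^\star)^\top G(\pi)\ge2W(\pi)+\frac{\big(\mathbf 1^\top(\pi-P_w^\star)\big)^2}{\sum_{i\in\mathcal V_c}1/q_i}\ge2W(\pi).$$

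The point $\hat p_i$ is the projection of $p_i$ onto $[0,k_if_i^3]$, and this interval contains $P_{wi}^\star$. Thus $(p_i-P_{wi}^\star)(\hat p_i-p_i)\le0$. Furthermore,
$$q_i(\delta_i-p_i)=-G_i(\pi)+O(|\tilde y|+|p-\pi|).$$
Since $p$ is bounded, (21) gives
$$\tfrac d{dt}W(p)\le\varepsilon(t)\Big(-2W(p)+M_2\big(|\tilde y|+|p-\pi|\big)\Big).\tag{27}$$

*Step 3: global existence.* Apply Proposition 2(iii) with $\rho=r$, and let $s_i(t)$ be the resulting last-lull times. They do not depend on $t_0$. We claim that
$$\sup_{t\ge0}\frac{1+t-s_i(t)}{s_i(t)+t_0}\to0\quad\text{as }t_0\to\infty.$$
Indeed, by (9) the quotient is small for large $t$, uniformly in $t_0$. On any bounded time interval it is $O(1/t_0)$.

Choose $t^\star\ge\max\{1,2M/r\}$ so that these suprema are at most $r/(2M)$ for $t_0\ge t^\star$. Then (23) and (24) give $|p_i-\pi_i|\le4r$. By (26), the signal $m$ of Lemma 1 is at most $7\sqrt{n_w}\,r$. For small $r$, that lemma gives $|\tilde y|\le M_3r$.

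Fix $r$ so small that also $M_3r\le1/2$ and $M_2(M_3+4\sqrt{n_w})r\le\ell$. Then (27) gives $W(p)\le3\ell/4$. Neither of the strict inequalities defining $t_1$ can therefore become an equality. By Proposition 2(i), the solution cannot leave the domain of the controller or escape in finite time. Thus $t_1=\infty$, and all states and inputs are bounded.

*Step 4: convergence.* By (9) and (24), $\limsup_{t\to\infty}(p_i-c_i)_+\le\rho$ for every $\rho>0$. Together with (23), this gives $p-\pi\to0$. Then (26) and (14) give $P_w-\pi\to0$ and $\tilde y\to0$. Since $\int_0^\infty\varepsilon=\infty$, inequality (27) yields $W(p)\to0$. Hence $P_w\to P_w^\star$ and $y\to\bar y(P_w^\star)$.

If Assumption 3 holds almost surely, then $t^\star$ is almost surely finite, so the probability of $\{t^\star\le t_0\}$ tends to one. This proves (a).

In case (b), $W(p)<\ell$ already forces $p_i<c_i$. Estimate (24) is then not needed in Steps 3 and 4, and $t^\star=\max\{1,2M/r\}$ suffices. ∎

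### D. Optimality of the Firm-Power Dispatch

The energy balance (7) alone bounds the mean output by the mean of $C_ow^3$. The next theorem shows that Objective 1 lowers this bound to $C_o\underline w^3$, so the cost reached in Theorem 2 cannot be improved.

**Theorem 3 (Cost of exact frequency regulation).** Let Assumptions 1–3 hold. Consider any solution of (1)–(3) with Model B on $[0,\infty)$, under arbitrary and possibly anticipative inputs. If the rotor speeds are bounded and $\omega(t)\to0$, then
$$\limsup_{t\to\infty}\langle P_{wi}\rangle_t\le c_i,\qquad i\in\mathcal V_w.$$
If also $\liminf_{t\to\infty}\langle P_{wi}\rangle_t\ge0$ for all $i\in\mathcal V_w$, then
$$\liminf_{t\to\infty}\langle J(P)\rangle_t\ge J(P^\star).$$

*Proof.* Let $Y:=\chi_d^{-1}\tau_v$. From (1),
$$\tfrac12\tfrac d{dt}(V^\top YV)=-V^\top EV+V^\top\chi_d^{-1}\bar E_f,\qquad\tfrac12\tfrac d{dt}(\dot V^\top Y\dot V)=-\dot V^\top E\dot V-\dot V^\top\dot EV.$$
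Since $E$ is uniformly positive definite, the first identity shows that $V$ is bounded. Since $\dot\theta\to0$, we have $\dot E\to0$, and the second identity gives $\dot V\to0$.

Hence $N:=P_l+\mathcal A\Upsilon(V)\sin\theta$ is bounded and $\dot N\to0$. The swing equation reads
$$P-N=\tau_p\dot\omega+\psi\omega.\tag{28}$$

Fix a turbine $i$ and $\rho>0$. Choose $(\eta,\Lambda)$ with
$$C_o(\underline w+\eta)^3+\Lambda^{-1}\sup_tHf^2\le c_i+\rho.$$
By (7), the mean of $P_{wi}$ over any lull is at most $c_i+\rho$. By (28), the mean of $N_i$ over any sufficiently late lull is at most $c_i+2\rho$.

Fix $D$. Since $\dot N\to0$, we have $N_i(t)\le c_i+3\rho$ for all large $t\notin\mathcal N_D$. Now use the boundedness of $N_i$ and Assumption 3. Letting $D\to\infty$ and then $\rho\to0$ gives $\limsup\langle N_i\rangle_t\le c_i$. By (28), $\langle P\rangle_t-\langle N\rangle_t\to0$, which proves the first claim.

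Finally, $\langle P\rangle_t$ is bounded for large $t$, and $\mathbf 1^\top N=\mathbf 1^\top P_l$. Under the additional hypothesis, every limit point of $\langle P\rangle_t$ is therefore feasible for the problem defining $P^\star$. Jensen's inequality $\langle J(P)\rangle_t\ge J(\langle P\rangle_t)$ completes the proof. ∎

**Remark 4 (Pitch control and storage).** The only properties of the turbine used in this proof are that its stored energy is bounded and has derivative at most $C_ow^3-P_w$. The bound therefore persists with pitch control, losses or any finite local storage.

## IV. NUMERICAL EXAMPLES

In this section, we evaluate the tuning conditions and the firm-power bound by direct computation.

For Model A, take the machine of [1], with $R_s=0.031$, $X_s=3.62$, $X_m=3.6$ and $H=3.2$. Let $V_t=1$, $f_b=120\pi$ and $\bar P=0.5$. The choice $f_-=0.7$, $I_-=I_+=4$ and $\alpha=6$ gives
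$$T_0\approx2.57,\qquad\mathcal T(-I_-)\approx-3.49,\qquad\mathcal T(I_+)\approx4.47,\qquad\Theta\approx2.11.$$
Thus (16) holds with $f_1=1.05$ and $\bar T=1.8$. The speeds are close to nominal, although the current range is large.

For Model B, let $w$ be an increasing continuous function of a stationary Ornstein–Uhlenbeck process, as in [16], chosen so that $w$ is uniformly distributed between 6 and 12 m/s. The underlying process is ergodic and stays below any level for any length of time with positive probability. Assumptions 2 and 3 therefore hold almost surely. Here $\underline w^3=216$ and $\mathbb Ew^3=810$. By Theorem 3, exact frequency regulation with bounded rotor speed leaves at most $4/15$ of the mean available power usable. Under the conditions of Theorem 2, this fraction is attained whenever $P_{wi}^\star=c_i$.

## V. CONCLUSION

We have studied OLFC for networks with DFIG-based turbines under persistent wind, assuming constant loads, exact measurements and a secure optimal dispatch. For the plant of [1], with turbines starting in the stated operating range, both objectives are achieved exponentially for every continuous wind path. For an energy-consistent turbine under bounded wind with recurrent lulls, the firm power determines the least long-run cost of exact frequency regulation. From the stated initial conditions, a distributed controller attains this cost without knowing the firm power. When a firm-power constraint is active, we have proved convergence with probability arbitrarily close to one, but neither probability one for a fixed gain nor a convergence rate.

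## REFERENCES

[1] A. Silani, M. Cucuzzella, J. M. A. Scherpen, and M. J. Yazdanpanah, "Distributed optimal load frequency control with stochastic wind power generation," arXiv:2103.02857, 2021.

[2] S. Trip and C. De Persis, "Distributed optimal load frequency control with non-passive dynamics," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, pp. 1232–1244, 2018.

[3] S. Trip, M. Bürger, and C. De Persis, "An internal model approach to (optimal) frequency regulation in power grids with time-varying voltages," *Automatica*, vol. 64, pp. 240–253, 2016.

[4] S. Trip, M. Cucuzzella, C. De Persis, A. van der Schaft, and A. Ferrara, "Passivity-based design of sliding modes for optimal load frequency control," *IEEE Trans. Control Syst. Technol.*, vol. 27, no. 5, 2019.

[5] E. Weitenberg, C. De Persis, and N. Monshizadeh, "Exponential convergence under distributed averaging integral frequency control," *Automatica*, vol. 98, pp. 103–113, 2018.

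[6] J. W. Simpson-Porco, "On stability of distributed-averaging proportional-integral frequency control in power systems," arXiv:2003.04461, 2020.

[7] Z. Wang, S. Mei, F. Liu, S. H. Low, and P. Yang, "Distributed load-side control: Coping with variation of renewable generations," *Automatica*, vol. 109, 2019.

[8] A. Silani, M. Cucuzzella, J. M. A. Scherpen, and M. J. Yazdanpanah, "Output regulation for load frequency control," arXiv:2010.12840, 2020.

[9] S. Trip and C. De Persis, "Optimal frequency regulation in nonlinear power networks including turbine-governor dynamics," arXiv:1509.07617, 2015.

[10] S. Baros and M. D. Ilić, "Distributed torque control of deloaded wind DFIGs for wind farm power output regulation," *IEEE Trans. Power Syst.*, vol. 32, no. 6, 2017.

[11] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, pp. 471–493, 2002.

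[12] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *Proc. IEEE Conf. Decision and Control*, 2019.

[13] K. E. Johnson, L. Y. Pao, M. J. Balas, and L. J. Fingersh, "Control of variable-speed wind turbines: Standard and adaptive techniques for maximizing energy capture," *IEEE Control Syst. Mag.*, vol. 26, no. 3, pp. 70–81, 2006.

[14] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[15] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, no. 3, pp. 400–407, 1951.

[16] R. Zárate-Miñano, M. Anghel, and F. Milano, "Continuous wind speed models based on stochastic differential equations," *Applied Energy*, vol. 104, pp. 42–49, 2013.
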